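# A Short Proof of Nash Learning in Constrained Markov Games with an α-Potential

Claude

*Autonomous unpublished manuscript*

***Abstract*— Das and Eksin showed that sampled best-response dynamics find an ϵ-Nash policy in a constrained Markov game with an α-potential, for ϵ > 4α, with probability at least 1 − δ and polynomially many samples. We prove their theorem from a single lemma, which bounds the probability that one round makes a wrong decision. The proof never requires all value estimates to be accurate or all best-response computations to succeed. It retains the range of ϵ, the number of rounds, the number of episodes and the sample complexity, and it gives a smaller bound on the failure probability.**

## I. Introduction

In a constrained Markov game, agents maximize individual discounted rewards while their joint policy must respect shared cost constraints. A natural way to seek an equilibrium is to let each agent learn a feasible best response, estimate its benefit by simulation, and adopt the most promising one. Song, Mei and Bai [2] analyzed this scheme for Markov potential games, and Alatur et al. [3] added constraints in the finite-horizon setting. Building on these works, Das and Eksin [1, Theorem 2] treated discounted games with several constraints and an α-potential in the sense of Guo et al. [4]. Independent learning rules, which are different algorithms, are studied in [5] for constrained potential games and in [6] for α-potential games.

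The only proof of the theorem known to us is the one in [1]. It introduces three events, which together say that every value estimate is accurate and every call to a learner succeeds. Three lemmas and a corollary derive convergence from these events. Their joint probability is then bounded through an auxiliary infinite-horizon estimator and an independence claim.

Here, we examine only the decision taken in each round. A round can make a move of small gain, or it can stop away from equilibrium. One tail bound for the algorithm's test statistic controls both errors, and the second error involves the learner of just one agent. A run that fails without either error would give a path of improvements that is too long to exist. The three events, the auxiliary estimator and the independence claim all disappear, and no separate termination argument is needed to show that the output is an equilibrium.

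The tools are not new. Bounding the length of improvement paths by a potential is due to Monderer and Shapley [7]. Bounding the range of the potential by changing one agent at a time appears in [1]–[3]. Accounting for mistaken moves and mistaken stops is the approach of Greiner's probabilistic hill-climbing [8]. Our contribution is the shorter proof that their combination gives. The only result we use without proof is Hoeffding's inequality.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\pi_{-i}$ for the policies of the agents other than $i$. An inequality containing $\pm$ is asserted for each sign separately.

## II. Constrained Markov games

### A. Game definition

We use the model of [1]. There are $n\ge2$ agents, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$, a transition kernel, rewards $r_i(s,a)\in[-1,1]$ and a discount factor $\gamma\in(0,1)$. Let $\Pi=\times_i\Pi_i$ be the set of profiles of stationary randomized policies. A profile is *feasible* if, from the initial state $s$,

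$$\mathcal U_\ell(\pi):=\mathbb E_\pi\Big[\sum_{h\ge0}\gamma^hc_\ell^h(s^h,a^h)\Big]\le\beta_\ell\qquad\text{for all }\ell\in[k],$$

where the costs $c^h_\ell$ and the budgets $\beta_\ell$ are given.

### B. Value functions

The value of agent $i$ is $V_i(\pi)=\mathbb E_\pi[\sum_{h\ge0}\gamma^hr_i(s^h,a^h)\mid s^0=s]$. Its estimate $\hat V_i(\pi)$ is the average of the truncated return $\sum_{h=0}^H\gamma^hr_i(s^h,a^h)$ over $M$ independent episodes. As in [1], an estimate is charged $MH$ samples, one per transition. Put

$$b=\frac1{1-\gamma},\qquad \tau=\frac{\gamma^{H+1}}{1-\gamma}.$$

Summing geometric series shows that every truncated return has absolute value at most $b-\tau$, and that

$$|V_i(\pi)|\le b,\qquad |\mathbb E\hat V_i(\pi)-V_i(\pi)|\le\tau. \tag{1}$$

### C. The α-potential

A *deviation* of agent $i$ is a step from $\pi\in\Pi$ to a profile $\pi'=(\pi_i',\pi_{-i})\in\Pi$. Its *gain* is $V_i(\pi')-V_i(\pi)$.

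**Definition 1.** *A function $\Phi:\Pi\to\mathbb R$ is an α-potential if, for every deviation, feasible or not, $\Phi(\pi')-\Phi(\pi)$ differs from the gain by at most $\alpha$.*

**Assumption 1.** *The game has an α-potential $\Phi$ for a known finite $\alpha\ge0$.*

### D. Solution concept

**Assumption 2.** *The initial state $s$ is arbitrary but fixed.*

**Definition 2.** *A feasible profile is an ϵ-Nash equilibrium (ϵ-NE) if no deviation from it to a feasible profile gains more than $\epsilon$.*

**Remark 1.** The definition in [1] quantifies over $s$, while its Assumption 2 and its proof fix $s$, as we do. One run cannot serve all initial states. For example, take a game with common rewards and zero costs in which $s$ is absorbing and pays nothing. The algorithm below returns its starting profile, however poor that profile is from other states.

## III. Sequential best-response dynamics

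### A. The constrained MDP sub-problem

When $\pi_{-i}$ is held fixed, agent $i$ faces a constrained Markov decision process (MDP).

**Assumption 3.** *A feasible profile $\pi^B$ is given, and the Slater constants $\zeta_\ell=\min_i\min_{\pi_{-i}}\max_{\pi_i}(\beta_\ell-\mathcal U_\ell(\pi))$ are positive.*

**Assumption 4.** *Each agent $i$ has a learner $L_i$. Given $\pi_{-i}$, $\hat\epsilon>0$ and $\hat\delta\in(0,1)$, it returns $\hat\pi_i$ with $(\hat\pi_i,\pi_{-i})$ feasible. With probability at least $1-\hat\delta$, the value $V_i(\hat\pi_i,\pi_{-i})$ is within $\hat\epsilon$ of the best feasible value against $\pi_{-i}$. A call uses $\mathrm{poly}(|\mathcal S|,|\mathcal A_i|,\frac1\zeta,\frac1{\hat\epsilon},\frac1{\hat\delta},\frac1{1-\gamma},r_{\max})$ samples, where $r_{\max}$ is the largest one-step reward.*

### B. The algorithm

**Algorithm 1** (Das and Eksin [1]). Set $\pi^0=\pi^B$. In round $t=1,\dots,T$:

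1. Estimate $\hat V_i(\pi^{t-1})$ for each $i$.
2. For each $i$, obtain a proposal $\hat\pi_i$ from $L_i$ against $\pi^{t-1}_{-i}$, and compute
$$\Delta_i=\hat V_i(\hat\pi_i,\pi^{t-1}_{-i})-\hat V_i(\pi^{t-1}).$$
3. If $\max_i\Delta_i>\epsilon/2$, choose a maximizer $j$ and *move* to $\pi^t=(\hat\pi_j,\pi^{t-1}_{-j})$. Otherwise *stop* and output $\pi^{t-1}$.

If no round stops, the output is $\pi^T$. Every episode and every learner call uses fresh randomness. All iterates are feasible by Assumptions 3 and 4.

## IV. Analysis of Best-Response

**Theorem 1 (Main Result; [1, Theorem 2]).** *Under Assumptions 1–4, let $\epsilon>\max(4\alpha,\frac{8\gamma^{H+1}}{1-\gamma})$ and $\delta\in(0,1)$. Define*

$$\alpha'=\alpha+\frac2{1-\gamma},\qquad \epsilon'=\epsilon(1-\gamma)-8\gamma^{H+1},\qquad \delta'=\frac{2\delta(\epsilon-4\alpha)}{n^2\alpha'},$$

$$T=\Big\lfloor\frac{4n\alpha'}{\epsilon-4\alpha}\Big\rfloor,\qquad M=\Big\lceil\frac{128}{\epsilon'^2}\log\frac{32n^2\alpha'}{\delta(\epsilon-4\alpha)}\Big\rceil,$$

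*and call the learners with $\hat\epsilon=\epsilon/4$ and $\hat\delta=\delta'/8$. With probability at least $1-\delta$, Algorithm 1 outputs an ϵ-NE after at most $T$ rounds. The number of samples is at most*

$$\sum_{i=1}^n\mathrm{poly}\Big(|\mathcal S|,|\mathcal A_i|,\frac1\zeta,\frac4\epsilon,\frac1{\delta'},\frac1{1-\gamma},r_{\max}\Big)+\frac{8n^2\alpha'MH}{\epsilon-4\alpha}. \tag{2}$$

**Remark 2.** The statement in [1] leaves $\hat\delta$ unspecified, and a constant factor in $\hat\delta$ does not affect (2). The proof there takes $\hat\delta=\delta'$ and evaluates $nT\delta'$ as $\delta/2$. Apart from rounding, this product is $8\delta$, so that argument needs $\hat\delta=\delta'/16$. Our probability bound holds for every $\hat\delta\le\delta'/8$.

If $T=0$, nothing is sampled, and $M$ and $\hat\delta$ play no role. If $T\ge1$, the definitions give

$$e^{-M\epsilon'^2/128}\le q:=\frac{\delta}{8nT},\qquad T\delta'\le\frac{8\delta}{n}\le4\delta. \tag{3}$$

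We use Hoeffding's inequality [9, Theorem 2] in the following form. If $X$ is a sum of $m$ independent variables, each confined to an interval of length $w$, then $\mathbb P[\pm(X-\mathbb EX)\ge u]\le e^{-2u^2/(mw^2)}$ for all $u>0$.

**Definition 3.** *A round errs if it makes a move of gain at most $\epsilon/4$ (a false move), or stops at a profile that is not an ϵ-NE (a false stop).*

**Lemma 1.** *Given any history before it, a round errs with probability at most $\delta/T$.*

*Proof:* The history fixes the current profile $\pi$. Let $g_i$ be the gain of the proposal $\hat\pi_i$. Given this proposal, $\Delta_i$ is a sum of $2M$ independent terms in $[-b/M,b/M]$, and by (1) its mean $\mu_i$ is within $2\tau$ of $g_i$. Hoeffding's inequality gives

$$\mathbb P[\pm(\Delta_i-\mu_i)\ge u]\le e^{-Mu^2/(4b^2)}. \tag{4}$$

Take $u=\epsilon/4-2\tau=b\epsilon'/4>0$ and average over the proposal to get

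$$\mathbb P[\pm(\Delta_i-g_i)\ge\epsilon/4]\le e^{-M\epsilon'^2/64}\le q. \tag{5}$$

A false move requires $\Delta_j>\epsilon/2$ and $g_j\le\epsilon/4$ for some $j$. By (5), it has probability at most $nq$.

A false stop requires that some agent have a feasible deviation from $\pi$ of gain greater than $\epsilon$. Let $i$ be the first such agent, a choice that depends only on $\pi$. Unless $L_i$ fails, $g_i>3\epsilon/4$, whereas stopping requires $\Delta_i\le\epsilon/2$. By (5), a false stop has probability at most $\hat\delta+q$.

By (3), the total is at most $(n+1)q+\hat\delta\le\frac{\delta}{4T}+\frac{\delta}{2T}<\frac\delta T$. ∎

### A. Proof of Main Result

*Proof:* By Lemma 1 and a union bound, with probability at least $1-\delta$ no round errs. Suppose that no round errs and the output is not an ϵ-NE. Then no round stopped, so the run consists of $T$ deviations, each of gain greater than $\epsilon/4$. The output admits one more such deviation, because it is not an ϵ-NE. Along these $T+1$ deviations, $\Phi$ rises by more than

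$$(T+1)(\epsilon/4-\alpha)>n\alpha'. \tag{6}$$

But the two ends of this path are also joined by $n$ deviations, one for each agent, and each of those raises $\Phi$ by at most $2b+\alpha=\alpha'$. This is a contradiction.

For the sample count, (3) shows that each learner is called at most $T\le4/\delta'$ times, with $1/\hat\delta=8/\delta'$. This gives the first term of (2). At most $2nT$ estimates are made, at $MH$ samples each, which gives the second. ∎

**Remark 3.** For arbitrary $M\ge1$ and $\hat\delta\in(0,1)$, the same proof bounds the failure probability by

$$T\big(\hat\delta+(n+1)e^{-M\epsilon'^2/64}\big).$$

The union bounds in [1] add up to $nT(\hat\delta+4e^{-M\epsilon'^2/128})$. Thus the constant 128 in $M$ can be replaced by 64 in Theorem 1, and the learners' failure probability is no longer multiplied by $n$. The proof also allows any agent with $\Delta_j>\epsilon/2$ to be the mover.

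### B. A complement on the stopping test

One may also read "converges in $T$ steps" as requiring that the algorithm end through its stopping test. The count in [1, Corollary 1] bounds the number of moves by $T$, which leaves open that all $T$ rounds move. The stronger reading is nevertheless true whenever there is a round to run. The following argument is not needed for Theorem 1.

**Proposition 1.** *In Theorem 1, if $T\ge1$, then with probability at least $1-\delta$ some round $t\le T$ stops at an ϵ-NE.*

*Proof:* If $\epsilon\ge4b$, all gains and all $\Delta_i$ are at most $2b\le\epsilon/2$, so round 1 stops at an ϵ-NE. Otherwise $T\ge2n\ge4$.

Put $\rho=b\epsilon'/16$, so that $\epsilon/4=2\tau+4\rho$. Now call a move by agent $j$ false if $\mu_j\le\epsilon/2-3\rho$. With $u=3\rho$, the bound (4) equals $e^{-9M\epsilon'^2/1024}\le q$, so Lemma 1 still holds. It remains to exclude $T$ moves of which none is false.

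Each such move gains more than $\epsilon/2-3\rho-2\tau=\epsilon/4+\rho$. For the mover $j$ of round 1, we have $\mu_j\le(V_j(\pi^1)+\tau)+(b-\tau)$. Hence any deviation of $j$ from $\pi^1$ gains at most

$$b-V_j(\pi^1)\le2b-\mu_j<2b-\epsilon/2+3\rho.$$

Join $\pi^1$ to $\pi^T$ by $n$ deviations, one for each agent, with $j$ first. Comparing this path with the run gives

$$(T-1)(\epsilon/4-\alpha+\rho)<\Phi(\pi^T)-\Phi(\pi^1)<n\alpha'-\epsilon/2+3\rho.$$

Since $T-1\ge3$, it follows that $(T+1)(\epsilon/4-\alpha)<n\alpha'$, contrary to (6). ∎

## V. Conclusion

The theorem of Das and Eksin follows from two facts: a round rarely makes a wrong decision, and an α-potential rules out $T+1$ consecutive improvements of more than $\epsilon/4$. The Markov structure enters only through the bounds on values and returns, and the constraints enter only through the learners. The argument therefore applies to other α-potential games with bounded payoff samples of small bias and approximate feasible best responses.
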